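# Possible Conditional Independence under Controlled Uncertainty: From Linear Time to EXPTIME-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional independence statement is *possible* for a distribution with missing values if some completion of these values satisfies it. We study implication among possible statements. Distributions have finite support, each statement may use its own completion, and a missing value may be one that was never observed. Random variables can be declared zero-free, meaning that they are never missing.

When no variable is zero-free, four rules axiomatize implication for arbitrary statements, saturated or not, and the problem is decidable in linear time. Every family closed under these rules is exactly the family of possible statements of some model with an arbitrarily small missing rate. The same technique proves that the rules of Hannula, Hirvonen, Kontinen and Link are complete for all possible independence atoms.

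For saturated statements and an arbitrary set of zero-free variables, we characterize implication by a finite closure and one linear-algebraic test. This problem is EXPTIME-complete, and no axiomatization has a bounded number of premises per rule. Both facts hold already when a single variable can be missing.

**Keywords:** Axiomatization, Complexity, Conditional independence, Implication, Missing data, Possible world, Zero

## 1 Introduction

A conditional independence (CI) statement I(Y,Z | X) says that Y and Z are independent once X is known. Reasoning with such statements means deciding which of them follow from which. On complete data this implication problem has no finite axiomatization [3] and is undecidable [4, 5]. Saturated statements, which mention every variable, are the classical tractable case. They are finitely axiomatizable [2], and their implication is decidable in almost linear time [6].

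Link [1] showed that both properties survive missing values, called zeros, when a zero is read as "no information". Under that reading a statement is simply not enforced where its conditioning set contains a zero. The results hold for any set of zero-free variables, and enlarging this set approximates classical reasoning in the sense of Schaerf and Cadoli [7].

Often a zero stands for a value that exists but was not recorded. The data then determine a set of complete distributions, the *possible worlds*. Link proposed to study the statements that hold in some world and those that hold in all worlds [1, Section 7]. Statements that hold in all worlds imply each other exactly as on complete data, because complete models are their own only worlds. The substantial question concerns the *possible* statements. These are the independences that the data cannot refute without assumptions on why values are missing.

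**Example 1.** Let b and c range over bits. Give probability 1/8 to each of the four complete events with a = (b,c), and probability 1/2 to the event in which all three values are missing.

One world is uniform on the eight events in which c is the second bit of a. It satisfies I(a,b | ∅). Another is uniform on the eight events in which b is the first bit of a. It satisfies I(a,c | b).

Classically these two statements imply I(a,bc | ∅), but no world satisfies that statement. Such a world would have marginal probabilities with p_i q_i ≥ 1/8 for four indices i, whereas Σ√(p_i q_i) ≤ 1. ∎

Premises that hold in different worlds can nevertheless interact when some variables are zero-free.

**Example 2.** Let a, z and y be zero-free, and let w admit zeros. If

I(w,azy | ∅), I(z,wy | a), I(a,wy | z), I(ay,z | w)

are each possible, then so is I(y,az | w). This is verified after Lemma 4. The inference is invalid when no variable is zero-free. ∎

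We show that Example 1 is typical in the absence of zero-free variables, where premises never interact. We also show that the interaction in Example 2 can carry out arbitrary exponential-time computations.

**Organization.** Section 2 describes the results and earlier work, and Section 3 fixes the framework. Section 4 treats arbitrary statements without zero-free variables. Section 5 characterizes implication for saturated statements. Section 6 derives the complexity bounds and rules out a finite axiomatization. Section 7 lists open questions.

## 2 Contribution

The first contribution describes all families of possible CI statements when no variable is zero-free (Theorem 1). They are exactly the families that contain the trivial statements and are closed under symmetry, decomposition and weak union. An implication problem that is undecidable on complete data thus becomes decidable in linear time.

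The second contribution concerns the closest earlier work. Hannula, Hirvonen, Kontinen and Link [8] studied possible independence atoms, the unconditional statements, on database relations. They proved four rules complete for conclusions with a singleton side or with sides whose sizes differ by at most one, and left the other cases open. Theorem 2 proves completeness for all conclusions.

The third contribution is a necessary and sufficient condition for implication among possible saturated statements, for any set of zero-free variables (Theorem 3). It yields an algorithm that is exponential only in the number of zero-free variables.

The fourth contribution shows that this cost is unavoidable. The problem is EXPTIME-complete (Theorem 4) and has no axiomatization with boundedly many premises per rule (Theorem 5).

| Statements | Zero-free variables | No information [1] | Possible worlds |
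|---|---|---|---|
| arbitrary | none | not treated | linear time, four rules |
| saturated | all | almost linear time | almost linear time (classical) |
| saturated | all but one, or arbitrary | almost linear time, four rules | EXPTIME-complete, no finite axiomatization |

*Table 1: Implication under two readings of zeros.*

Several ingredients come from earlier work.

- Possible worlds are familiar from functional dependencies [9] and from partial identification [10].
- Parity distributions as counterexamples go back to [11], and padding with entirely missing rows is used in [8].
- The closure in Section 5 is a chase [12]. The chase is known to be EXPTIME-hard for general full dependencies [13] and NP-hard when multivalued dependencies must imply a join dependency [14].
- Theorem 5 follows the standard plan of exhibiting a set closed under all short inferences, as in [16].

## 3 Preliminaries

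### 3.1 Zeros and possible worlds

Let S be a finite set of random variables and S_ζ ⊆ S the set of zero-free variables. We abbreviate F = S_ζ and N = S − S_ζ, and write unions by juxtaposition.

An *event* of U ⊆ S assigns to each variable in U either a value from a fixed infinite set or the marker ζ. It is *complete* if ζ does not occur. A *model* over (S,S_ζ) is a finitely supported probability distribution P on the events of S that have no ζ on F. We write m_U for the marginal of a measure m on U.

A *world* of P is a finitely supported distribution Q on complete events such that some coupling of e ~ P and e′ ~ Q satisfies e′(v) = e(v) whenever e(v) ≠ ζ. Every world has the marginal P_F on F.

### 3.2 Possible statements

A *CI statement* σ = I(Y_σ,Z_σ | X_σ) consists of three pairwise disjoint subsets of S. Its *sides* are Y_σ and Z_σ, and its *scope* is T_σ = X_σY_σZ_σ. It is *trivial* if a side is empty, and *saturated* if T_σ = S.

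If s and t agree on X_σ, their *crossing* σ(s,t) takes its values on X_σY_σ from s and on Z_σ from t. We use this notation also for assignments to part of T_σ. A finite measure m on complete events *satisfies* σ if its marginal on T_σ obeys

m(s) m(t) = m(σ(s,t)) m(σ(t,s))

for all s and t that agree on X_σ. Equivalently, each *slice*, obtained by fixing the values of X_σ, is a matrix of rank at most one. For probability distributions this is ordinary conditional independence.

**Definition 1.** A statement is *possible* in P if some world of P satisfies it. We write Σ ⊨ φ if φ is possible in every model over (S,S_ζ) in which each member of Σ is possible.

Enlarging S_ζ can only add implications, and S_ζ = S gives classical implication.

Throughout, φ = I(Y,Z | X). We say that σ *subsumes* φ if, after possibly exchanging the sides of σ,

X_σ ⊆ X ⊆ T_σ, Y ⊆ Y_σ, Z ⊆ Z_σ.

In that case φ follows from σ by symmetry, decomposition and weak union, so every world that satisfies σ satisfies φ.

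A saturated σ is *hard* if X_σ ⊆ F, and *soft* otherwise. For hard σ put σ|_F = I(Y_σ∩F, Z_σ∩F | X_σ).

Suppose N ≠ ∅. Let μ be a distribution on complete events of F, and let p be a measure on complete events of S with p_F ≤ μ. The model P[μ,p] consists of p together with the remaining mass μ − p_F, placed on events that are ζ throughout N.

**Lemma 1.** Let N ≠ ∅.

1. The worlds of P[μ,p] are the distributions Q on complete events with Q ≥ p and Q_F = μ.
2. A soft σ is possible in P[μ,p] if some measure m ≥ p with m_F ≤ μ satisfies σ.
3. Let Σ be saturated. Then μ is the F-marginal of a model in which all members of Σ are possible if and only if μ satisfies σ|_F for every hard σ ∈ Σ.

**Proof.** (1) A world retains the complete events and the values on F. Conversely, Q − p completes the remaining mass.

(2) Extend the mass μ − m_F to complete events that have pairwise distinct new values at some variable of X_σ ∩ N. Each added event is alone in its slice.

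(3) Necessity follows by marginalization. For sufficiency take P[μ,0]. Constants on N witness the hard statements, and (2) handles the soft ones. ∎

### 3.3 Parity models

The *product* of two measures on events pairs their values variable by variable. It satisfies every statement that both factors satisfy.

For D ⊆ S, *parity on D* is the uniform distribution on the even-weight vectors of {0,1}^D, with all other variables constant. The bits in any proper subset of D are independent and uniform. Hence

> (P) parity on D satisfies σ unless D ⊆ T_σ and D meets both sides of σ.

For a list D_1,…,D_c of nonempty sets, let V = {0,1}^{D_1} × ⋯ × {0,1}^{D_c}. We read a vector in V as an event in which each variable holds the tuple of its bits. Let C ⊆ V consist of the vectors with even weight in every block, so that |V| = 2^c|C|.

If we drop the parity constraint in some blocks, the uniform distribution on the resulting set satisfies every statement that the remaining parities satisfy.

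The next lemma underlies our counterexamples. Indices are taken modulo 3.

**Lemma 2.** Suppose that each D_k lies in T_φ and meets both Y and Z. Let t_1,t_2,t_3 be complete events of T_φ that agree on X. Let Q be a distribution on events of T_φ that satisfies φ, and suppose Q(t_i,u) ≥ p_i/|C| > 0 for all i and all u ∈ C. Then

∏_i 2^c p_i ≤ ∏_i Q({φ(t_i,t_{i+1})} ×V).

**Proof.** Choose y_k ∈ D_k ∩ Y and z_k ∈ D_k ∩ Z. For a ∈ {0,1}^c, let a^Y ∈ V have entry a_k at position y_k of block k and zeros elsewhere. Define a^Z likewise.

Draw u ∈ C and a_1,a_2,a_3 ∈ {0,1}^c independently and uniformly. With addition modulo 2, put

r_i = (t_i, u + a_i^Y + a_i^Z),

r_i′ = φ(r_i,r_{i+1}) = (φ(t_i,t_{i+1}), u + a_i^Y + a_{i+1}^Z).

The r_i lie in one slice, which has rank one, so ∏Q(r_i) = ∏Q(r_i′). The second component of r_i lies in C. The second component of r_i′ is uniform on V, because u is uniform on C and the block parities a_i + a_{i+1} are uniform.

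Taking expected logarithms and applying Jensen's inequality gives

Σ_i log(p_i/|C|) ≤ Σ_i log( Q({φ(t_i,t_{i+1})} × V)/|V| ). ∎

## 4 A finite axiomatization without zero-free variables

### 4.1 Soundness and completeness

The rules of Table 2 are sound because each applies within a single world.

| Rule | Premise | Conclusion |
|---|---|---|
| trivial independence | none | I(Y,∅ \| X) |
| symmetry | I(Y,Z \| X) | I(Z,Y \| X) |
| decomposition | I(Y,ZW \| X) | I(Y,Z \| X) |
| weak union | I(Y,ZW \| X) | I(Y,Z \| XW) |

*Table 2: Rules for possible CI statements.*

**Lemma 3.** Let φ be nontrivial, and suppose σ does not subsume φ. Then X_σ ⊄ T_φ, or σ is satisfied by parity on some D ⊆ T_φ that meets both Y and Z.

**Proof.** Suppose neither holds. Applying (P) to D = T_φ gives T_φ ⊆ T_σ. Applying it to all pairs {y,z} with y ∈ Y and z ∈ Z gives Y ⊆ Y_σ and Z ⊆ Z_σ, up to exchanging sides. Now X_σ ⊆ T_φ forces X_σ ⊆ X, so σ subsumes φ. ∎

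**Theorem 1.** Let S_ζ = ∅ and 0 < ε < 1. For a family Φ of CI statements over S, the following are equivalent.

1. Φ is closed under the rules of Table 2.
2. Φ is the family of all possible statements of some model.
3. Φ is the family of all possible statements of a model whose incomplete events have total probability at most ε.

**Proof.** Only (1) ⇒ (3) needs proof. Let K be the number of statements outside Φ. If K = 0, take a single complete event. Otherwise fix an integer n with 2^{1−n} ≤ (ε/2K)².

*One measure for each φ ∉ Φ.* Such a φ is nontrivial. Its *tests* are the following distributions:

- parity on D, for each D ⊆ T_φ that meets Y and Z;
- one uniform bit shared by all variables in W = {y_0,z_0} ∪ (S − T_φ), for fixed y_0 ∈ Y and z_0 ∈ Z.

On T_φ the last test is parity on {y_0,z_0}. Let c be the number of tests. Let U_φ be the product of n copies of each test, with every value tagged by φ. Put p_φ = 2^{1−nc}U_φ.

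No distribution Q ≥ p_φ satisfies φ. Otherwise Lemma 2, applied to the marginal on T_φ with all t_i equal to the tag, would give 8 ≤ 1.

Now let σ ∈ Φ. It does not subsume φ. By Lemma 3 some test satisfies σ, since the last test does so when X_σ ⊄ T_φ.

Every other test is at most twice some distribution that satisfies σ. For parity, drop the constraint. For the shared bit, use two independent bits, one on W ∩ Y_σ and one on W − Y_σ. Taking the product, we obtain a distribution Q_φ on values tagged by φ that satisfies σ and obeys

p_φ ≤ 2^{1−nc} 2^{n(c−1)} Q_φ = 2^{1−n}Q_φ.

*Combining the measures.* Let Q_0 be a point mass on values with a further tag, and put

p = (1−ε)Q_0 + Σ_{φ∉Φ} p_φ.

Fix σ ∈ Φ. Let w_0 = 1 − ε/2, w_φ = ε/2K and M = Σ_j w_jQ_j. Then p ≤ Σ_j w_j²Q_j.

If X_σ ≠ ∅, the components of M occupy different slices. So M satisfies σ and dominates p.

If X_σ = ∅, the independent joint distribution of M_{Y_σ} and M_{Z_σ} dominates the T_σ-marginal of Σ_j w_j²Q_j. Extending the excess mass arbitrarily to S gives a distribution that satisfies σ and dominates p.

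In particular p has mass at most one. Put the remaining mass, at most ε, on the event that is ζ everywhere. By Lemma 1(1), the possible statements of this model are exactly those of Φ. ∎

**Corollary 1.** For S_ζ = ∅, the rules of Table 2 are sound and complete. We have Σ ⊨ φ if and only if φ is trivial or one member of Σ subsumes φ. This is decidable in linear time.

**Proof.** The trivial statements and those subsumed by members of Σ form the closure of Σ under the rules. Apply Theorem 1 to this closure. After marking the variables of φ, each subsumption test takes one scan of σ. ∎

### 4.2 Possible independence atoms

In [8], a relation is a finite multiset of tuples with nulls, and a *grounding* replaces each occurrence of a null by a domain value. An atom X ⊥ Y, whose sides may overlap, is possible if in some grounding every occurring X-value appears together with every occurring Y-value.

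The system of [8] consists of trivial independence, symmetry, decomposition and *constancy*: from X ⊥ X and Y ⊥ Z infer XY ⊥ Z. It is sound. As in the completeness proofs of [8], a counterexample may choose its domains.

**Theorem 2.** These four rules are complete for the implication of possible independence atoms.

**Proof.** Suppose X ⊥ Y is not derivable from Σ. Let K be the set of attributes A for which A ⊥ A is derivable. The two sides of any premise overlap only within K.

If some A ∈ X ∩ Y lies outside K, then two complete tuples that differ only on A form a counterexample.

Otherwise X′ = X − K and Y′ = Y − K are disjoint. By constancy and symmetry, X′ ⊥ Y′ is not derivable, so both sets are nonempty. List the c subsets of X′Y′ that meet both, and form C ⊆ V. Take the relation C together with (2^{c−1} − 1)|C| tuples consisting of nulls. Attributes outside X′Y′ are constant in C.

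The projections of C on X′ and on Y′ are full. A grounding that satisfies X ⊥ Y therefore needs at least |V| = 2^c|C| tuples, but only 2^{c−1}|C| are available.

Given a premise, delete K from both sides. The result does not subsume X′ ⊥ Y′, so by Lemma 3 one of the listed parities satisfies it. Keep this parity constraint and drop the others. The resulting set contains C and has 2^{c−1}|C| elements, so the nulls can be grounded to produce it. This grounding satisfies the premise, because it is constant on K. ∎

## 5 Algebraic characterization for saturated statements

In this section all statements are saturated, N ≠ ∅, and φ = I(Y,Z | X) is nontrivial.

### 5.1 The criterion

Call σ an *anchor* for φ if, after possibly exchanging the sides of σ and of φ,

X_σZ_σ ⊆ F and Z ⊆ Z_σ.

Anchors are hard.

Put E = F − X and consider the cube {1,2,3}^E. Let **1**, **2**, **3** be its constant elements. If X_σ ⊆ X, let σ_ij be the element that equals i on Y_σ ∩ E and j on Z_σ ∩ E.

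Let R be the least subset of the cube with the following two properties.

- It contains **1**, **2**, **3** and all σ_ij with σ ∈ Σ and X_σ ⊆ X. These are its *generators*.
- If σ ∈ Σ is hard and s,t ∈ R agree on X_σ ∩ E, then σ(s,t) ∈ R.

In the real vector space with one basis vector [s] for each element of the cube, let L be spanned by the *minors*

[s] + [t] − [σ(s,t)] − [σ(t,s)],

for σ, s and t as in the second property. Finally, put

γ_φ = [φ_12] + [φ_23] + [φ_31] − [**1**] − [**2**] − [**3**].

Both R and L depend on φ only through X, and both are invariant under permutations of {1,2,3}. Exchanging the sides of φ therefore does not affect whether γ_φ ∈ L.

**Theorem 3.** Let Σ ∪ {φ} be saturated, with φ nontrivial and S_ζ ≠ S. Then Σ ⊨ φ if and only if

1. some member of Σ subsumes φ, or
2. Σ contains an anchor for φ and γ_φ ∈ L.

### 5.2 Soundness

Condition (1) is clearly sufficient. Assume (2), with the sides named so that Z ⊆ F. Let all members of Σ be possible in P, and put μ = P_F.

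Take a world Q_0 that satisfies the anchor. By weak union it satisfies I(N,Z | F − Z), so

Q_0(ω,ν) = μ(ω) q(ν | ω_{F−Z})  (∗)

for events ω of F and ν of N, where q is a conditional distribution.

For a complete event ξ of X, let O_ξ be the set of F-projections of those events in the support of P that equal ξ on X. Let

B_ξ = {φ(s,t) : s,t ∈ O_ξ}.

This is a rectangle with respect to Y ∩ F and Z, and it contains O_ξ.

*Claim: μ has rank at most one on B_ξ.*

Take s_1,s_2,s_3 ∈ O_ξ, not necessarily distinct. Map x in the cube to the event h(x) of F that equals s_{x(v)}(v) at v ∈ E and agrees with ξ on X ∩ F.

Let σ ∈ Σ have X_σ ⊆ X. In a world satisfying σ, the events behind s_i and s_j have completions of positive probability, and these agree on X_σ. Their crossing thus has positive probability, so μ(h(σ_ij)) > 0. Hence μ∘h is positive on all generators.

The map h commutes with crossings, and μ satisfies σ|_F for every hard σ ∈ Σ. Therefore μ∘h is positive on R, and log(μ∘h) annihilates L.

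If Y ∩ E is empty, each φ_ij is constant and lies in R. Otherwise the six terms of γ_φ are distinct, and γ_φ ∈ L forces them to lie in R.

It follows that ℓ(s,t) = log μ(φ(s,t)) is finite on O_ξ × O_ξ and that

ℓ(s_1,s_2) + ℓ(s_2,s_3) + ℓ(s_3,s_1) = ℓ(s_1,s_1) + ℓ(s_2,s_2) + ℓ(s_3,s_3).

Fixing s_3 expresses ℓ(s_1,s_2) as a function of s_1 plus a function of s_2. This proves the claim.

*Constructing the world.* Consider a pair (e,e′) in the support of the coupling of P and Q_0. Keep e′ if its F-projection lies in B_ξ, where ξ is its X-projection. This always happens when e is complete on X.

Otherwise e(v) = ζ for some v ∈ X. Replace e′(v) by a new value, using a different value for each such pair. The result is again a world of P.

Each new slice contains one event. Each old slice is (∗) restricted to ω ∈ B_ξ. It has rank at most one by the claim, since q does not depend on Z. So this world satisfies φ. ∎

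### 5.3 Completeness

Assume that no member of Σ subsumes φ. Let 𝒟 be the nonempty family of all sets that meet each of N, Y and Z.

*Every σ ∈ Σ that is not an anchor is satisfied by parity on some D_σ ∈ 𝒟.*

Suppose not. By (P), each of X_σY_σ and X_σZ_σ misses one of N, Y, Z. These two sets cover S, so they cannot miss the same one. If one misses Y and the other Z, then σ subsumes φ. If one misses N, then σ is an anchor. Both are excluded.

Every D ∈ 𝒟 meets N. So for lists drawn from 𝒟, the uniform distribution on C has a uniform F-marginal. The same marginal results when any parity constraints are dropped. Denote it by U_F.

**Case 1: Σ contains no anchor.** List 𝒟 once, so that c = |𝒟|. Let p be 2^{1−c} times the uniform distribution on C, and consider P[U_F,p].

For σ ∈ Σ, keep only the parity constraint on D_σ. The uniform distribution on the resulting 2^{c−1}|C| events dominates p and satisfies σ, so σ is possible. By Lemma 2 with t_1 = t_2 = t_3, no world satisfies φ.

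**Case 2: γ_φ ∉ L.** Extend elements of the cube to events of F by the constant 1 on X ∩ F. We first find a distribution μ_1 with support R that satisfies σ|_F for every hard σ ∈ Σ and obeys

∏_i μ_1(φ_{i,i+1}) < 3^{−3|N|} ∏_i μ_1(**i**).  (∗∗)

Let f be a real function on R that annihilates L, and let μ_1 be proportional to exp f on R. Then μ_1 satisfies every σ|_F. The required equations hold for s,t ∈ R by the choice of f. If s or t lies outside R, then so does one of their crossings, because crossing twice returns s and t.

If φ_12 ∉ R, take f = 0. Otherwise γ_φ is supported on R but does not lie in L, so f can be chosen with ⟨f,γ_φ⟩ arbitrarily negative. In both cases (∗∗) holds.

Put κ = (min_R μ_1)/9, and choose n with 2^nκ ≥ 1. List each member of 𝒟 exactly n times, so that c = n|𝒟|. Let t_i be the event of S that equals 1 on X and i elsewhere. Let μ be the product of μ_1 and U_F, and define

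p(t_i,u) = 2^{−c} 3^{−|N|} μ_1(**i**)/|C|  for i = 1,2,3 and u ∈ C.

We check that P[μ,p] is a counterexample.

*Hard premises.* Draw the first components on F from μ_1 and those on N uniformly from {1,2,3}^N. Draw the second components uniformly from V. Make all three draws independent.

This distribution has F-marginal μ and dominates p, which also shows that p_F ≤ μ. It satisfies every hard σ ∈ Σ.

*Soft premises.* Let σ ∈ Σ be soft, and hence not an anchor. Define a set M of events as follows.

- If X_σ ⊄ X, let M = {t_1,t_2,t_3}. These events lie in different slices of σ.
- If X_σ ⊆ X, let M consist of all σ(t_i,t_j).

In both cases the counting measure on M satisfies σ, the F-projections of M lie in R, and |M| ≤ 9.

Keep only the n parity constraints on D_σ. Let m be κ times the product of the counting measure on M and the uniform distribution on the resulting 2^{c−n}|C| vectors. Then m satisfies σ and m_F ≤ μ. For u ∈ C,

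m(t_i,u) = κ2^{n−c}/|C| ≥ p(t_i,u).

By Lemma 1(2), σ is possible.

*The conclusion.* If a world Q satisfied φ, Lemma 2 and Q_F = μ would give

3^{−3|N|} ∏_i μ_1(**i**) ≤ ∏_i Q({φ(t_i,t_{i+1})} × V) ≤ ∏_i μ_1(φ_{i,i+1}).

This contradicts (∗∗) and completes the proof of Theorem 3. ∎

The following situation occurs both in Example 2 and in the lower bound.

**Lemma 4.** Let N = {w}, F = Y ∪ {a,z} and φ = I(Y,az | w). Suppose Σ has hard members whose restrictions to F are I(z,Y | a) and I(a,Y | z). If some s ∈ R has s(a) ≠ s(z), then γ_φ ∈ L.

**Proof.** By permutation invariance, all nine pairs of values of (a,z) occur in R. The two statements then allow the z-entry and the a-entry of any element of R to be changed freely. So R = R′ × {1,2,3}² for some R′ ⊆ {1,2,3}^Y.

For x,x′ ∈ R′, their minors show that [x,i,j] − [x′,i,j] does not depend, modulo L, on i or on j. Hence [x,i,j] is congruent to a term depending only on x plus a term depending only on (i,j). These terms cancel in γ_φ. ∎

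In Example 2 the first premise is an anchor, and the last supplies a generator with different entries at a and z. Theorem 3 gives the stated implication. Corollary 1 shows that it fails without zero-free variables.

## 6 Algorithmic characterization

### 6.1 Upper bounds

**Corollary 2.** Implication among possible saturated statements is decidable in time 2^{O(|S_ζ|)} times a polynomial in the input size. If the conditioning set of the conclusion is zero-free, it is decidable in almost linear time.

**Proof.** Trivial conclusions always hold, and the case N = ∅ is classical [6]. Otherwise the cube has at most 3^{|S_ζ|} elements. We compute R by iteration and test γ_φ ∈ L by Gaussian elimination over the rationals.

Now let X ⊆ F, and suppose no premise subsumes φ. By Theorem 3 an anchor is necessary. By Lemma 1(3), the restrictions σ|_F of the hard premises must classically imply φ|_F. By (∗), these two conditions also suffice. The first is checked in linear time and the second by Galil's algorithm [6]. ∎

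### 6.2 The lower bound

A *program* consists of predicates on {0,1}^n, some initial facts p(0^n), a goal predicate, and at least one rule ρ = (p,q,r,i,α,β). The rule says:

> if p(u) and q(u) hold and u_i = α, then r(u[i:=β]) holds.

Deciding whether some goal fact is derivable is EXPTIME-hard. To see this, take an alternating machine that uses n binary tape cells and has two successors at each universal configuration. Alternating polynomial space equals EXPTIME [15].

Use one predicate for each state and head position, intended to hold of the tapes that make the configuration accepting. Then:

- Rules that set bits generate all tapes from 0^n, and these are copied into the accepting states.
- A rule with p = q undoes one transition, with the result stored in an auxiliary predicate.
- Rules with α = β form the unions and intersections needed at existential and universal states.
- A chain of n further rules tests for the initial tape.

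We now encode a program by saturated statements. Add to every vector a *flag* u_0, which no rule changes. Let A_p consist of the derivable p-facts with flag 0 and of *all* vectors with flag 1. The sets A_p are closed under the rules.

**Variables and words.** The set E consists of

- *control variables* b_p for each predicate, and f_ρ^0, f_ρ^1, g_ρ^0, g_ρ^1 for each rule;
- *data variables* d_0,…,d_n and d_1′,…,d_n′;
- three further variables a, z and o.

A *word* is an element of {0,1}^E. In the following words all unspecified entries are 0.

- ⟨p,u⟩ has b_p = 1, d_0 = u_0, and d_j = d_j′ = u_j for j ≥ 1. Its *state* is p.
- ⟨ρ,k,l,u⟩ is defined for k,l ∈ {0,1} and u_i = α. It has f_ρ^k = g_ρ^l = 1. Its data entries are those of ⟨p,u⟩, except that d_i = β. Its state is (ρ,k,l).
- ι has d_0 = o = 1.

**Statements.** We define a set H of statements that are saturated over E. For each rule ρ = (p,q,r,i,α,β) it contains one *gate* and three *links*. In each of these, all variables not placed on a side belong to the conditioning set.

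The gate has the sides {f_ρ^0,f_ρ^1} and {g_ρ^0,g_ρ^1}. The first sides of the links are

{b_p,f_ρ^1,g_ρ^0,d_i},  {b_q,f_ρ^0,g_ρ^1,d_i},  {b_r,f_ρ^1,g_ρ^1,d_i′}.

The second side of each link consists of all data variables other than d_i and d_i′.

With Y = E − {a,z} and J = {b_goal,d_0,o}, the set H also contains

I(z, E − J − {z} | J),  I(z,Y | a),  I(a,Y | z).

**Seeds.** The set G contains ι and the words ⟨p,0⟩ for the initial facts. For each rule it also contains ⟨ρ,1,0,u⟩, ⟨ρ,0,1,u⟩ and ⟨r,u[i:=β]⟩, for one vector u with u_0 = 1 and u_i = α.

Let B be the closure of the seeds and their bitwise complements under crossings by members of H.

**Lemma 5.** B contains a word with a ≠ z if and only if a goal fact is derivable.

**Proof.** *Suppose a goal fact is derivable.* By induction, ⟨p,u⟩ ∈ B for every derivable fact p(u) with flag 0.

Indeed, let ρ apply to u. Crossing ⟨p,u⟩ and ⟨q,u⟩ with seeds along the first two links gives ⟨ρ,1,0,u⟩ and ⟨ρ,0,1,u⟩. The gate gives ⟨ρ,1,1,u⟩. The third link and its seed give ⟨r,u[i:=β]⟩.

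A goal word with flag 0 has the entries 100 on J, and so does the complement of ι. Crossing them gives a word with a = 0 and z = 1.

*Suppose no goal fact is derivable.* Let B* consist of ι, the words ⟨p,u⟩ with u ∈ A_p, and, for every rule and every u with u_i = α, the words

| word | included when |
|---|---|
| ⟨ρ,1,0,u⟩ | u ∈ A_p |
| ⟨ρ,0,1,u⟩ | u ∈ A_q |
| ⟨ρ,0,0,u⟩ | u ∈ A_p ∩ A_q |
| ⟨ρ,1,1,u⟩ | u[i:=β] ∈ A_r |

Then B* contains G and has a = z = 0 throughout. It suffices to show that B* together with its complements is closed under H.

Gates and links condition on a and o. So B* and its complement occupy different slices, and ι is alone in its slice. By symmetry we need only consider B*.

For the gate of ρ, a slice with more than one word consists of words ⟨ρ,k,l,u⟩ with u fixed. If u ∈ A_p ∩ A_q, all four occur. Otherwise (0,0) is absent, and so is one of (1,0) and (0,1). In either case the slice is a rectangle.

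For the first link, the control variables in the conditioning set identify the state, except that p and (ρ,1,0) share the all-zero pattern. Within one state, d_i and d_i′ determine each other. So a slice containing only one state is constant on the first side.

The only slice that can contain two states has the all-zero pattern and d_i′ = α. There both states have the same projections on the second side, namely those of the vectors u ∈ A_p with u_i = α. This slice is a rectangle.

The second link is treated in the same way. So is the third, where the shared slice has d_i = β.

Finally, the entries of B* on J lie in {000, 010, 110, 011}. This set is disjoint from the set of its complements, so J determines z. Since also a = z, each of the last three statements has a constant side in every slice. ∎

**Theorem 4.** Implication among possible saturated CI statements is EXPTIME-complete. It remains so when exactly one variable is not zero-free.

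**Proof.** Membership follows from Corollary 2. For hardness, put S = E ∪ {w}, S_ζ = E and φ = I(Y,az | w). Let Γ consist of

- the anchor I(w,E | ∅);
- I(Y_τ w, Z_τ | X_τ) for every τ ∈ H;
- for every g ∈ G, the statement σ^g = I(Y^g, E − Y^g | w), where Y^g is the set on which g agrees with ι.

This instance has polynomial size.

No premise subsumes φ. Only some σ^g could do so, and g would then have to differ from ι on all of Y. But ι sets no control variable, g sets at most two, and there are at least five.

Identify a word with the element of {1,2}^E that equals 1 exactly where the word agrees with ι. The seeds and their complements become σ^g_12 and σ^g_21, so B ⊆ R. Conversely, replacing 3 by 2 commutes with crossings and maps all generators into B, so it maps R into B.

By permutation invariance and Lemma 5, R contains an element with different entries at a and z exactly when a goal fact is derivable. In that case Lemma 4 and Theorem 3 give Γ ⊨ φ.

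Otherwise a = z throughout R. We claim that the four elements in any minor have the same a-entry. This is immediate for statements that condition on a or on z. For the statement conditioned on J, it follows because crossings stay in R. The anchor has only zero minors.

For y ∈ E, let f_y(s) be 1 if s(y) = s(a) and 0 otherwise. On the elements of a minor, f_y depends on the single variable y. Thus

f_y annihilates L for every y ∈ E.  (∗∗∗)

For y ∈ Y we have ⟨f_y,γ_φ⟩ = −3. So γ_φ ∉ L, and Theorem 3 gives Γ ⊭ φ. ∎

### 6.3 No finite axiomatization

As in [1], rules derive saturated statements over (S,S_ζ) from saturated statements over the same pair. They may have side conditions.

**Theorem 5.** For no k is there a sound and complete system for possible saturated statements whose rules have at most k premises. This holds already when exactly one variable is not zero-free.

**Proof.** Take a program with k+1 initial facts whose goal is their conjunction. Form Γ and φ as in Theorem 4. Let Δ consist of

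- the members of Γ, with their sides in either order;
- the trivial saturated statements;
- all saturated consequences of Γ whose conditioning set is not {w}.

Then Δ ⊨ φ and φ ∉ Δ. We show that Δ contains every saturated ψ implied by a set Δ_0 ⊆ Δ of size at most k. No system as in the theorem can then derive φ from Δ.

Only nontrivial ψ with conditioning set {w} need attention. By Lemma 1(3), H classically implies σ|_F for every hard σ ∈ Δ.

Every member of H has a nonempty conditioning set, so the uniform distribution on **1** and **2** satisfies H. Hence σ|_F is trivial whenever σ ∈ Δ has X_σ = ∅. Such a σ does not subsume ψ and contributes only constant generators. If any other member of Δ_0 subsumes ψ, then it equals ψ up to symmetry, and ψ ∈ Δ.

Suppose no member of Δ_0 subsumes ψ. The set Δ_0 omits both orientations of the premise for some initial fact. Let R° be the closure for the instance without that fact. It contains all generators for Δ_0, and its program derives no goal fact.

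Choose y on the side of ψ opposite to a. By (∗∗∗), the measure exp f_y on R° satisfies H. It therefore satisfies σ|_F for every hard σ ∈ Δ_0.

Consequently the closure for Δ_0 lies in R°, and f_y annihilates its minors. Since ⟨f_y,γ_ψ⟩ = −3, Theorem 3 gives Δ_0 ⊭ ψ. ∎

## 7 Conclusion and Future Work

Under possible worlds, zero-free variables govern how much reasoning is available and how much it costs. Without them, each nontrivial consequence comes from one premise, and every family consistent with that restriction occurs. With them, saturated implication remains decidable, at a cost exponential only in their number. A single variable that admits zeros already makes this problem EXPTIME-complete, although the no-information reading keeps it almost linear.

Three questions remain open.

1. We have not treated premises that mix possible statements with statements required to hold in all worlds.
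2. The soundness proof of Theorem 3 uses values that were never observed. Restricting worlds to prescribed finite domains may change the criterion.
3. Arbitrary statements with arbitrary zero-free variables include the undecidable classical problem. It is natural to ask how many zero-free variables undecidability requires.
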